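# STARK denoises at the minimax rate, even across tissue boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STARK method of Kubal et al. denoises a spatial transcriptomics image by kernel ridge regression with an adaptive graph Laplacian penalty. Its known statistical guarantee is asymptotic, keeps the pixels fixed, and is also met by the raw data. We prove finite-sample bounds that hold for all stationary points of the nonconvex objective and do not depend on the number of genes. With $R$ reads on $m$ pixels, the depth is $n=R/m$ and the raw mean squared error is of order $1/n$. For images of Sobolev smoothness $s$ and $n\ge\log R$, every stationary point attains the minimax rate $R^{-s/(s+1)}$, uniformly in $m$. For piecewise Lipschitz images on a grid, every stationary point attains the minimax rate $(mn)^{-1/2}$ when $\sqrt m\log R\le n\le m$, whereas no linear smoother improves on the order $1/n$. For graphs at the pixel scale and a weak ridge penalty, the threshold $\sqrt m$ is sharp up to logarithms. Changing the initial graph makes the iterates minimax optimal down to depth $\log^4R$.

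## 1. Introduction

A spatial transcriptomics experiment spreads a limited budget of sequencing reads over many pixels, so each pixel gives a very noisy picture of its gene expression. Denoising pools reads from nearby pixels. The difficulty is to do so without mixing different tissues.

Kubal, Graham, Heitz, Warren, Friedlander, Plan and Schiebinger [11] introduced STARK for this purpose. They proved that its stationary points are consistent as the number of reads grows, and they posed the finite-sample analysis as an open direction. This paper supplies that analysis. It shows how much noise STARK removes, that adapting the graph gains a polynomial factor, and how deeply one must sequence before every stationary point can be trusted.

### 1.1. Mathematical formulation

The unknown image $F^\star$ maps a domain $\mathcal Q\subseteq\mathbb R^2$ to the probability simplex $\Delta_d$ on $d$ genes. The pixels $q_1,\dots,q_m$ receive $(R_1,\dots,R_m)\sim\mathrm{Multinomial}(R,\mathbf u)$ reads. Each read at $q_i$ independently shows a gene drawn from $F^\star(q_i)$. We observe the vector $Y_i$ of gene frequencies at each pixel, with $Y_i=0$ if $R_i=0$. The noise and the *depth* are
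$$V_i:=Y_i-F^\star(q_i),\qquad n:=R\min_i u_i>0 .$$
Given the counts, the $V_i$ are independent. If $R_i\ge1$, then $V_i$ is conditionally centred with second moment $(1-|F^\star(q_i)|^2)/R_i$.

### 1.2. Method overview

Let $\mathcal H$ be a reproducing kernel Hilbert space on $\mathcal Q$ with kernel $\mathcal K$. Let $\mathcal E_\tau=\{(i,k):|q_i-q_k|\le\tau\}$, loops included, and let $\mathcal C_\tau$ be the set of row-stochastic matrices supported on $\mathcal E_\tau$. For positive $\lambda,\omega,s_1,s_2$, the STARK objective on $\mathcal H^d\times\mathcal C_\tau$ is
$$
\begin{aligned}
J(F,W)={}&\frac1m\sum_i|Y_i-F(q_i)|^2+\lambda\|F\|_{\mathcal H^d}^2\\
&+\frac{\omega}{2m}\sum_{(i,k)\in\mathcal E_\tau}W_{ik}\Big\{|F(q_i)-F(q_k)|^2+s_1^2(\log W_{ik}-1)+\frac{s_1^2}{s_2^2}|q_i-q_k|^2\Big\}.
\end{aligned}
$$
The algorithm alternates the updates
$$F^{t+1}=\arg\min_FJ(F,W^t),\qquad W^{t+1}=\arg\min_WJ(F^{t+1},W).\tag{U}$$
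We study the mean squared error of the *worst* stationary point,
$$\mathrm{Err}(F^\star):=\mathbb E\sup_{(\bar F,\bar W)\in\mathrm{Stat}(J)}\|\bar F-F^\star\|_{L^2_m}^2,\qquad\|F\|_{L^2_m}^2:=\frac1m\sum_i|F(q_i)|^2 .$$

The main theorem of [11] (Theorem 3.2 there) fixes the pixels and the image and takes $\lambda,\omega=\mathcal O(R^{-1})$. It states that $\mathbb E\sup\|\bar F-F^\star\|_{L^2_m}=\mathcal O(R^{-1/2})$. The proof bounds the error by a multiple of the raw error, whose square is of order $m/R$ under uniform sampling. To demonstrate denoising, one must track the dependence on $m$ and go below $m/R$. All rates below refer to *squared* error.

### 1.3. Roadmap

Section 2 puts the updates in matrix form and defines a class of images with boundaries. Section 3 states the results, Section 4 proves the main ones, and Section 5 discusses their scope. The remaining proofs are in Appendix A.

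### 1.4. Summary of contributions

- We bound $\mathrm{Err}$ explicitly for all kernels, pixel sets and hyperparameters. The bound implies the theorem of [11] under the weaker condition $\lambda,\omega=\mathcal O(R^{-1/2})$, and it gives minimax rates on Sobolev balls (Theorem 3.1, Corollary 3.2).
- We prove an oracle inequality for all stationary points. In it, the Laplacian penalty reduces the variance, while a large jump costs only $s_1^2$ per edge (Theorem 3.3).
- For piecewise Lipschitz images we obtain the minimax rate with no logarithmic loss, and we show that linear smoothers miss it (Theorem 3.4, Proposition 3.5).
- We show that the depth required for this guarantee over all stationary points is sharp up to logarithms (Theorem 3.6).

### 1.5. Related work

**Adaptive graph regularization.** The entropy formulation of the weights comes from Facciolo et al. [7] and Peyré et al. [14]. For related iterations on inverse problems, Bajpai et al. [3] and Aleotti et al. [1] prove convergence as the noise level tends to zero. Kubal's thesis [10] develops theory for other spatial transcriptomics estimators, based on low-rank recovery and spatial smoothing. We know of no earlier finite-sample bound for STARK.

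**Linear smoothers.** The effective dimension is a standard tool for kernel ridge regression [6], and Theorem 3.1 makes that analysis uniform over the graph weights. Laplacian smoothing with a fixed graph is minimax optimal on planar first-order Sobolev classes [8, 16]. The failure of linear smoothers at discontinuities is well known for Gaussian noise [2, 16]. Proposition 3.5 adapts such arguments to sequencing noise.

**Edge-preserving estimators.** Arias-Castro, Salmon and Willett [2] show that Yaroslavsky's filter, which computes its weights once from the data, matches an oracle on cartoon images at low noise. This is the closest precedent for Theorem 3.4(b). Polzehl and Spokoiny [15] analyse iteratively reweighted local averaging. These works concern specified procedures and do not bound all stationary points of an objective. Our grid estimates follow the cosine-basis calculations of Hütter and Rigollet [9] and Sadhanala et al. [16].

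**Stationary points of nonconvex objectives.** Loh and Wainwright [12] and, on graphs, Varma et al. [18] bound the error of every stationary point when the curvature of the loss dominates the concavity of the penalty. After $W$ is eliminated, the concavity of the STARK penalty is proportional to $\omega$. We need $\omega\to\infty$, so a different argument is required.

### 1.6. Notation

For an image $F$, the matrix $\mathbf F\in\mathbb R^{m\times d}$ has rows $F(q_i)$, and $\mathbf Y,\mathbf V$ are defined likewise. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. For a matrix with rows $X_i$, set $\|\mathbf X\|_\infty=\max_i|X_i|$.

Let $\mathcal E$ be the set of unordered pairs $e=\{i,k\}$ with $i\ne k$ and $|q_i-q_k|\le\tau$. Let $D\ge1$ bound the degrees of this graph. With an arbitrary orientation, put $\nabla_e\mathbf X=X_i-X_k$. Then
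$$\sum_{e\in\mathcal E}|\nabla_e\mathbf X|^2\le2D\|\mathbf X\|_F^2.\tag{1.1}$$
Hyperparameters are nonrandom, and $\ell:=\log R$.

## 2. Kernel ridge regression with graph-Laplacian regularization

### 2.1. The updates in matrix form

Let $\mathbf K=[\mathcal K(q_i,q_k)/m]_{i,k}$, and let $\Pi$ be the orthogonal projection onto its range. We assume $\Pi\mathbf F^\star=\mathbf F^\star$. This holds if $F^\star\in\mathcal H^d$, and it holds for every image if $\mathbf K$ is invertible. The quantity
$$\|F^\star\|_{\mathbf K}^2:=\tfrac1m\langle\mathbf F^\star,\mathbf K^+\mathbf F^\star\rangle_F$$
is the least squared $\mathcal H^d$-norm of a function that agrees with $F^\star$ at the pixels.

For $W\in\mathcal C_\tau$, put $w_{\{i,k\}}=(W_{ik}+W_{ki})/2$. The Laplacian $\mathbf L_W$ is the symmetric matrix with $\langle\mathbf X,\mathbf L_W\mathbf X\rangle_F=\sum_ew_e|\nabla_e\mathbf X|^2$. By [11, Section 3.2], the minimizer $F_W$ of $J(\cdot,W)$ has pixel values
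$$\mathbf F_W=\mathbf S_W\mathbf Y,\qquad\mathbf S_W:=(\Pi+\lambda\mathbf K^++\omega\Pi\mathbf L_W\Pi)^+,\tag{2.1}$$
and the minimizer of $J(F,\cdot)$ is $\mathsf W(\mathbf F)$, where
$$\mathsf W(\mathbf X):=\mathrm{RowNormalize}\big[\exp(-|X_i-X_k|^2/s_1^2-|q_i-q_k|^2/s_2^2)\big]_{(i,k)\in\mathcal E_\tau}.$$

Since $J$ is convex in each block, $(\bar F,\bar W)$ is stationary exactly when $\bar F=F_{\bar W}$ and $\bar W=\mathsf W(\bar{\mathbf F})$. Such points exist by Brouwer's theorem. Since $\|\mathbf S_W\|_{\rm op}\le1$, we always have $\|F_W-F^\star\|_{L^2_m}\le2$.

The *spatial* and *oracle* weights of [11] are $W^{\rm sp}=\mathsf W(0)$ and $W^\star=\mathsf W(\mathbf F^\star)$. The algorithm of [11] starts from $W^0=W^{\rm sp}$.

**Lemma 2.1 (Stability of the weights).** *If $W=\mathsf W(\mathbf X)$, then $w_e\le\exp(-|\nabla_e\mathbf X|^2/s_1^2)$. Moreover,*
$$\|\mathsf W(\mathbf X)-\mathsf W(\mathbf X')\|_F^2\le8D\sum_e\min\Big\{1,\frac{|\nabla_e(\mathbf X-\mathbf X')|^2}{s_1^2}\Big\}\le\frac{16D^2}{s_1^2}\|\mathbf X-\mathbf X'\|_F^2 .$$

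The proof is in Appendix A.

### 2.2. Piecewise Lipschitz images on a grid

The *grid setting* consists of the following assumptions.

- The pixels are the $m=N^2$ cell centres of the regular grid on $[0,1]^2$. The vector $\mathbf u$ is uniform, so $R=mn$.
- As in the default tuning of [11], the graph is at the pixel scale: $\tau=\tau_0/N$ and $s_2=\tau_1/N$ for fixed $\tau_0\ge1$ and $\tau_1>0$. We take $D=\#\{v\in\mathbb Z^2:0<|v|\le\tau_0\}$.
- The ridge penalty is weak: $\mathbf K$ is invertible and $\lambda\|\mathbf K^{-1}\|_{\rm op}\le1/R$.

The matrix $\mathbf G_W:=(I+\omega\mathbf L_W)^{-1}$ is row-stochastic, because it is the inverse of an M-matrix that fixes constants. The last assumption and the resolvent identity give
$$\mathbf S_W=(I-\lambda\mathbf S_W\mathbf K^{-1})\mathbf G_W,\qquad\|(\mathbf S_W-\mathbf G_W)\mathbf Y\|_F\le\frac{\sqrt m}R,\qquad\lambda\|F^\star\|_{\mathbf K}^2\le\frac1R.\tag{2.2}$$

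**Definition 2.2.** Fix $M>0$ and $\mu\in(0,1/2]$. The class $\mathcal P$ consists of the $\Delta_d$-valued images for which there is a set $\mathcal B\subseteq\mathcal E$ of at most $M\sqrt m$ *boundary edges* such that
$$|\nabla_e\mathbf F|\ge\mu\quad(e\in\mathcal B),\qquad|\nabla_e\mathbf F|\le M/\sqrt m\quad(e\notin\mathcal B).$$

This is a discrete cartoon model, in which tissues with Lipschitz expression profiles are separated by jumps along boundaries of bounded total length. The shapes are unrestricted, so filaments and isolated cells are allowed. In the grid setting, the positive constants $c,C,C_1,R_0$ depend only on $\tau_0,\tau_1,M,\mu$ unless stated otherwise.

## 3. Theoretical results

### 3.1. Finite-sample bounds for arbitrary pixels

Define
$$\mathcal N(\lambda):=\operatorname{tr}\big[\mathbf K(\mathbf K+\lambda I)^{-1}\big]\le m,\qquad\delta_\tau:=\tfrac12\max_{(i,k)\in\mathcal E_\tau}\|\mathcal K(q_i,\cdot)-\mathcal K(q_k,\cdot)\|_{\mathcal H}^2 .$$

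**Theorem 3.1 (A bound uniform over the weights).** *For all hyperparameters,*
$$
\Big(\mathbb E\sup_{W\in\mathcal C_\tau}\|F_W-F^\star\|_{L^2_m}^2\Big)^{1/2}\le\sqrt{\frac{2\mathcal N(\lambda)}{mn}}+\mathrm e^{-n/2}+\min\Big\{\tfrac12\sqrt{\lambda+\omega\delta_\tau}\,\|F^\star\|_{\mathbf K},\ \lambda\|\mathbf K^+\|_{\rm op}+2D\omega\Big\}.
$$

The supremum covers every stationary point and every iterate of (U). The proof is in Section 4.1.

**Corollary 3.2.**

*(a) For fixed pixels and fixed $\mathbf u$, if $\lambda,\omega=\mathcal O(R^{-1/2})$, then $\mathrm{Err}(F^\star)=\mathcal O(R^{-1})$, uniformly in $F^\star$ and $d$.*

*(b) Let $\mathcal H$ be norm-equivalent to $H^s([0,1]^2)$ with $s>1$. Suppose $\|F^\star\|_{\mathcal H^d}\le M$, $\min_iu_i\ge c_0/m$ and $n\ge\log R$. If $\lambda=R^{-s/(s+1)}$ and $\omega\delta_\tau\le\lambda$, then for every number and placement of pixels,*
$$\mathrm{Err}(F^\star)\le C(\mathcal K,M,c_0)\,R^{-s/(s+1)}.$$

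The proof is in Appendix A. By Jensen's inequality, part (a) contains [11, Theorem 3.2]. For the exponential kernel with a fixed length scale, part (b) gives the rate $R^{-3/5}$.

Theorem 3.1 gives no credit to the Laplacian penalty. The next result captures both its smoothing and its adaptivity. Define the cost of an increment of size $r$ by
$$\phi(r):=\begin{cases}\omega\min\{r^2,s_1r\},&r<32D\omega s_1,\\ s_1^2,&r\ge32D\omega s_1.\end{cases}$$

**Theorem 3.3 (Oracle inequality for all stationary points).** *Let $\omega\ge1$ and $x\ge1$. Let $W^\circ\in\mathcal C_\tau$ be any nonrandom weights, and put $\rho:=\omega\max_e|\nabla_e\mathbf S_{W^\circ}|$. If $s_1\ge48D^{3/2}\rho\sqrt{x/n}$, then*
$$
\begin{aligned}
\mathrm{Err}(F^\star)\le{}&14\Big\{\frac{\|\mathbf S_{W^\circ}\|_F^2}{mn}+\lambda\|F^\star\|_{\mathbf K}^2+\frac1m\sum_e\phi(|\nabla_e\mathbf F^\star|)+\frac{s_1^2}m\|W^\circ-W^\star\|_F^2\Big\}\\
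&+4m(\mathrm e^{-n/8}+D\mathrm e^{-x}).
\end{aligned}
$$

The proof is in Section 4.2. The weights $W^\circ$ enter only the analysis. If $W^\circ=W^\star$, the fourth term vanishes and the first is the variance term of the oracle variant. If $W^\circ=W^{\rm sp}$, Lemma 2.1 bounds the fourth term by $8D$ times the third. Thus STARK inherits the variance bound of a fixed graph, while the usual bias term $\omega r^2$ per edge is replaced by $\phi(r)$.

### 3.2. Rates for images with boundaries

**Theorem 3.4 (Piecewise Lipschitz images).** *In the grid setting there are constants $C_1,C,R_0$ with the following property. Let $R\ge R_0$, $\log^4R\le n\le m$ and $s_1=C_1\log R/\sqrt n$. Then the following hold for every $d$ and every $F^\star\in\mathcal P$.*

*(a) If $\omega=\min\{\sqrt{m/n},\ \mu/(32Ds_1)\}$, then*
$$\mathrm{Err}(F^\star)\le C\Big(\frac1{\sqrt{mn}}+\frac{\log R}{n^{3/2}}\Big).$$

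*(b) If $\omega=\sqrt{m/n}$ and (U) is started from $W^0=\mathsf W(\mathbf Y)$, then*
$$\mathbb E\sup_{t\ge\log R}\|F^t-F^\star\|_{L^2_m}^2\le\frac C{\sqrt{mn}} .$$

The proof is in Section 4.3. The first term in (a) dominates once $n\ge\sqrt m\log R$. The unmodified algorithm converges to a stationary point [11, Theorem 3.5], so (a) applies to its limit.

### 3.3. Lower bounds

**Proposition 3.5 (Minimax and linear risks).** *Consider the grid setting with $d\ge2$ and $R\ge R_0$.*

*(a) If $n\le m$, every estimator has worst-case mean squared error at least $c/\sqrt{mn}$ over $\mathcal P$.*

*(b) Let $\mathcal H$ be as in Corollary 3.2(b), with $M\ge\|1\|_{\mathcal H}$ and $m\ge R^{1/(s+1)}$. Every estimator has worst-case mean squared error at least $c(\mathcal K,M)R^{-s/(s+1)}$ over the $\Delta_d$-valued images with $\|F^\star\|_{\mathcal H^d}\le M$.*

*(c) If $\log^4R\le n\le m$, every linear smoother $\mathbf A\mathbf Y$ has worst-case mean squared error at least $c\min\{n^{-1},R^{-1/3}\}$ over $\mathcal P$. The matrix $\mathbf A\in\mathbb R^{m\times m}$ may depend on $R_1,\dots,R_m$.*

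The proof is in Appendix A. Part (c) covers kernel ridge regression and the spatial variant of [11], under any tuning. For $\sqrt m\log R\le n\le m$, the worst stationary point of STARK therefore beats every linear smoother, in worst-case risk, by a factor of order $\sqrt{m/n}$.

The last result shows that the second term in Theorem 3.4(a) cannot be removed.

**Theorem 3.6 (The depth threshold is sharp).** *Fix $\varepsilon>0$. In the grid setting, suppose $m^\varepsilon\le n\le\sqrt m$, $d\ge8n$ and $R\ge R_0$, where $R_0$ may also depend on $\varepsilon$. Then for every $\omega>0$ and $s_1>0$,*
$$\sup_{F^\star\in\mathcal P}\mathrm{Err}(F^\star)\ge c\min\Big\{\frac1{n^{3/2}\log^4R},\ \frac1{\sqrt m}\Big\}.$$

The proof is in Section 4.4. For $m^{1/3}\le n\le m^{1/2}$, the best guarantee over all stationary points is therefore $n^{-3/2}$ up to logarithms. For $m^\varepsilon\le n\ll\sqrt m/\log^4R$, no choice of $\omega$ and $s_1$ makes all stationary points minimax optimal, although the iterates of Theorem 3.4(b) remain so.

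## 4. Proofs of key results

### 4.1. Proof of Theorem 3.1

Write $\mathbf V=\mathbf V'+\mathbf V''$, where $\mathbf V'$ keeps the rows with $R_i\ge1$ and $\mathbf V''$ keeps the others. Then
$$\mathbf F_W-\mathbf F^\star=\mathbf S_W\mathbf V'+\mathbf S_W\mathbf V''-(\Pi-\mathbf S_W)\mathbf F^\star .$$

**Step 1: Noise.** Inversion reverses the semidefinite order on the range of $\mathbf K$. Hence $\mathbf S_W^2\preceq\mathbf S_W\preceq\mathbf K(\mathbf K+\lambda I)^{-1}$ for every $W$. Also $\mathbb E|V_i'|^2\le\mathbb E[2/(R_i+1)]\le2/n$. The rows of $\mathbf V'$ are conditionally independent and centred, so
$$\mathbb E\sup_W\|\mathbf S_W\mathbf V'\|_F^2\le\mathbb E\langle\mathbf V',\mathbf K(\mathbf K+\lambda I)^{-1}\mathbf V'\rangle_F\le2\mathcal N(\lambda)/n .$$
For the empty pixels, $\mathbb E\sup_W\|\mathbf S_W\mathbf V''\|_F^2\le\sum_i\mathbb P\{R_i=0\}\le m\mathrm e^{-n}$.

**Step 2: Bias.** With $\mathbf B=\lambda\mathbf K^++\omega\Pi\mathbf L_W\Pi$, we have $\Pi-\mathbf S_W=\mathbf B(I+\mathbf B)^{-1}$. Its operator norm is at most $\lambda\|\mathbf K^+\|_{\rm op}+2D\omega$, and $\|\mathbf F^\star\|_F\le\sqrt m$. This gives the second entry of the minimum.

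For the first entry, the inequality $y^2/(1+y)^2\le y/4$ for $y\ge0$ yields
$$\|(\Pi-\mathbf S_W)\mathbf F^\star\|_F^2\le\tfrac14\Big(\lambda m\|F^\star\|_{\mathbf K}^2+\omega\sum_ew_e|\nabla_e\mathbf F^\star|^2\Big)\le\tfrac m4(\lambda+\omega\delta_\tau)\|F^\star\|_{\mathbf K}^2 .$$
Here we used $\sum_ew_e\le m/2$ and the reproducing property, which gives $|\nabla_e\mathbf F^\star|^2\le2\delta_\tau\|F^\star\|_{\mathbf K}^2$. Minkowski's inequality completes the proof. ∎

### 4.2. Proof of Theorem 3.3

We use the following dimension-free estimate, proved in Appendix A.

**Lemma 4.1.** *The event $\{\min_iR_i\ge n/2\}$ has probability at least $1-m\mathrm e^{-n/8}$. Conditionally on any counts in this event, for all $a\in\mathbb R^m$ and $x\ge1$,*
$$\mathbb E|a^T\mathbf V|^2\le2|a|^2/n,\qquad\mathbb P\{|a^T\mathbf V|>3|a|\sqrt{x/n}\}\le\mathrm e^{-x}.$$

The plan is to subtract from the error the linearly smoothed noise $\mathbf U:=\mathbf S_{W^\circ}\mathbf V$. Its increments are so small that changing the weights has little effect on it, even when $\omega$ is large. By Lemma 4.1 and the condition on $s_1$, with probability at least $1-m(\mathrm e^{-n/8}+D\mathrm e^{-x})$,
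$$\min_iR_i\ge n/2\qquad\text{and}\qquad\omega\max_e|\nabla_e\mathbf U|\le\frac{s_1}{16D^{3/2}}.\tag{4.1}$$
Steps 1 and 2 are deterministic on this event.

**Step 1: An inequality for one update.** Take any $\mathbf X\in\mathbb R^{m\times d}$, and set
$$W=\mathsf W(\mathbf X),\qquad\mathbf F=\mathbf S_W\mathbf Y,\qquad\mathbf Z=\mathbf F-\mathbf F^\star-\mathbf U .$$
Subtracting the linear equations that define $\mathbf F$ and $\mathbf U$ gives
$$\mathbf Z+\lambda\mathbf K^+(\mathbf F^\star+\mathbf Z)+\omega\Pi\mathbf L_W(\mathbf F^\star+\mathbf Z)=\omega\Pi(\mathbf L_{W^\circ}-\mathbf L_W)\mathbf U .$$
Take the inner product with $\mathbf Z=\Pi\mathbf Z$. Completing the square shows that the ridge term is at least $-\frac14\lambda m\|F^\star\|_{\mathbf K}^2$. The Laplacian term equals $\sum_eT_e$, where
$$T_e:=\omega w_e\langle\nabla_e(\mathbf F^\star+\mathbf Z),\nabla_e\mathbf Z\rangle\ge-\tfrac14\omega w_er_e^2,\qquad r_e:=|\nabla_e\mathbf F^\star|.\tag{4.2}$$
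For the right-hand side, note that $\sum_e(w^\circ_e-w_e)^2\le\frac12\|W^\circ-W\|_F^2$. By (4.1), (1.1) and the Cauchy–Schwarz inequality,
$$\omega\sum_e(w_e^\circ-w_e)\langle\nabla_e\mathbf U,\nabla_e\mathbf Z\rangle\le\frac{s_1}{16D}\|W^\circ-W\|_F\|\mathbf Z\|_F .$$
Lemma 2.1 gives $\|W-W^\star\|_F\le4D\|\mathbf X-\mathbf F^\star\|_F/s_1$. Altogether,
$$\|\mathbf Z\|_F^2+\sum_eT_e\le\tfrac14\|\mathbf Z\|_F\big(\|\mathbf X-\mathbf F^\star\|_F+s_1\|W^\circ-W^\star\|_F\big)+\tfrac14\lambda m\|F^\star\|_{\mathbf K}^2.\tag{4.3}$$

**Step 2: The cost of an edge at a stationary point.** At a stationary point we may take $\mathbf X=\mathbf F=\bar{\mathbf F}$. Lemma 2.1 and the bound $y\mathrm e^{-y^2}\le1/2$ give $w_e|\nabla_e\bar{\mathbf F}|\le s_1/2$. Since $\mathbf F^\star+\mathbf Z=\bar{\mathbf F}-\mathbf U$ and $\omega\ge1$, the vector $a_e:=\nabla_e(\mathbf F^\star+\mathbf Z)$ satisfies
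$$\omega w_e|a_e|\le\omega s_1/2+s_1/16\le\omega s_1 .$$
We have both $T_e=\omega w_e\langle a_e,\nabla_e\mathbf Z\rangle$ and $T_e=\omega w_e(|a_e|^2-\langle a_e,\nabla_e\mathbf F^\star\rangle)$. Therefore
$$T_e\ge-\omega s_1\min\{|\nabla_e\mathbf Z|,\ r_e\}.\tag{4.4}$$
There are three cases.

- If $r_e<32D\omega s_1$, then (4.2) and (4.4) give $T_e\ge-\phi(r_e)$.
- If $r_e\ge32D\omega s_1$ and $|\nabla_e\mathbf Z|\ge r_e/4$, then $\omega s_1\le|\nabla_e\mathbf Z|/(8D)$. So (4.4) gives $T_e\ge-|\nabla_e\mathbf Z|^2/(8D)$.
- If $r_e\ge32D\omega s_1$ and $|\nabla_e\mathbf Z|<r_e/4$, then $|\nabla_e\bar{\mathbf F}|\ge3r_e/4-s_1/16\ge r_e/2$. Put $y=r_e/s_1\ge32\omega$. By Lemma 2.1 and (4.2), $T_e\ge-s_1^2y^3\mathrm e^{-y^2/4}/128\ge-s_1^2=-\phi(r_e)$.

Summing and using (1.1), we obtain $\sum_eT_e\ge-\sum_e\phi(r_e)-\frac14\|\mathbf Z\|_F^2$.

**Step 3: Conclusion.** Insert this bound and $\|\bar{\mathbf F}-\mathbf F^\star\|_F\le\|\mathbf Z\|_F+\|\mathbf U\|_F$ into (4.3). The result is $\frac12\|\mathbf Z\|_F^2\le\frac14A_0\|\mathbf Z\|_F+B_0$, where
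$$A_0=\|\mathbf U\|_F+s_1\|W^\circ-W^\star\|_F,\qquad B_0=\tfrac14\lambda m\|F^\star\|_{\mathbf K}^2+\sum_e\phi(r_e).$$
Hence $\|\mathbf Z\|_F\le A_0/2+\sqrt{2B_0}$. On the event (4.1), every stationary point thus satisfies
$$\|\bar{\mathbf F}-\mathbf F^\star\|_F^2\le\tfrac{27}4\|\mathbf U\|_F^2+\tfrac34s_1^2\|W^\circ-W^\star\|_F^2+6B_0 .$$
By Lemma 4.1, the expectation of $\|\mathbf U\|_F^2$ restricted to this event is at most $2\|\mathbf S_{W^\circ}\|_F^2/n$. Off the event, the squared $L^2_m$ error is at most $4$. Dividing by $m$ and taking expectations proves the theorem. ∎

### 4.3. Proof of Theorem 3.4

The reference weights are supplied by the next lemma, proved in Appendix A.

**Lemma 4.2.** *In the grid setting there is $W^\circ\in\mathcal C_\tau$ such that, for $1\le\omega\le m$,*
$$\|W^\circ-W^{\rm sp}\|_F^2\le C\sqrt m,\qquad\|\mathbf S_{W^\circ}\|_F^2\le Cm/\omega,\qquad\rho\le C\sqrt{\log m}.$$
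*Moreover, $\operatorname{tr}\mathbf G_{W^{\rm sp}}^2\ge cm/\omega$ and $\operatorname{tr}\mathbf G_{W^{\rm sp}}\le Cm\log m/\omega$.*

In both parts of the theorem, $1\le\omega\le m$ once $R$ is large. Take $x=4\ell$, and choose $C_1$ so that $s_1$ meets the condition of Theorem 3.3. Then (4.1) fails with probability at most $CR^{-3}$. Lemmas 2.1 and 4.2, together with $\ell^4\le n\le m$, give
$$\frac{s_1^2}m\|W^\circ-W^\star\|_F^2\le C\Big(\frac{s_1^2}{\sqrt m}+\frac1m\Big)\le\frac C{\sqrt{mn}}.\tag{4.5}$$

**Part (a).** On $\mathcal B$ we have $r_e\ge\mu\ge32D\omega s_1$, so $\phi(r_e)=s_1^2$. Off $\mathcal B$ we have $\phi(r_e)\le\omega r_e^2\le\omega M^2/m$. By Theorem 3.3, (2.2) and (4.5),
$$\mathrm{Err}(F^\star)\le C\Big(\frac1{n\omega}+\frac\omega m+\frac1{\sqrt{mn}}\Big).$$
Substituting the value of $\omega$ gives the claim.

**Part (b).** Put $\mathbf F^0=\mathbf Y$, so that $W^t=\mathsf W(\mathbf F^t)$ for all $t\ge0$. We work on the event where (4.1) holds and $\|\mathbf V\|_\infty\le6\sqrt{\ell/n}$. By Lemma 4.1, its complement has probability at most $CR^{-3}$.

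We first show by induction that $\|\mathbf F^t-\mathbf F^\star\|_\infty\le\mu/4$. This holds for $t=0$ when $R$ is large. Suppose it holds for $t$. Then $|\nabla_e\mathbf F^t|\ge\mu/2$ on $\mathcal B$, and so
$$w_e^t\le\exp(-\mu^2/(4s_1^2))\le1/R\qquad(e\in\mathcal B).\tag{4.6}$$
We have $\mathbf G_{W^t}\mathbf Y-\mathbf F^\star=\mathbf G_{W^t}(\mathbf V-\omega\mathbf L_{W^t}\mathbf F^\star)$, and $\mathbf G_{W^t}$ is row-stochastic. With (2.2), this gives
$$\|\mathbf F^{t+1}-\mathbf F^\star\|_\infty\le\|\mathbf V\|_\infty+\omega D\Big(\frac M{\sqrt m}+\frac{\sqrt2}R\Big)+\frac{\sqrt m}R\le C\sqrt{\ell/n}\le\frac\mu4 ,$$
which completes the induction.

Now apply (4.3) with $\mathbf X=\mathbf F^t$. By (4.2) and (4.6), $\sum_eT_e\ge-C\omega$. Also $\lambda m\|F^\star\|_{\mathbf K}^2\le1\le\omega$. Hence
$$\|\mathbf F^{t+1}-\mathbf F^\star\|_F\le\tfrac14\|\mathbf F^t-\mathbf F^\star\|_F+\|\mathbf U\|_F+\tfrac14s_1\|W^\circ-W^\star\|_F+C\sqrt\omega .$$
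Iterating and using (4.5), we find that for all $t\ge\ell$,
$$\|F^t-F^\star\|_{L^2_m}^2\le C\Big(R^{-2}+\frac{\|\mathbf U\|_F^2}m+\frac1{\sqrt{mn}}+\frac\omega m\Big).$$
Take expectations as in Step 3 above, and use $1/(n\omega)=\omega/m=(mn)^{-1/2}$. ∎

### 4.4. Proof of Theorem 3.6

There are three obstructions. A small $s_1$ allows the noise to be mistaken for boundaries. A small $\omega$ smooths too little. If neither is small, some stationary point erases isolated cells.

Let $\mathcal C^*$ be the compact convex set of $W\in\mathcal C_\tau$ with $W_{ik}\ge c_*:=\exp(-1-\tau_0^2/\tau_1^2)/(D+1)$ on $\mathcal E_\tau$. By the definition of $\mathsf W$,
$$\max_e|\nabla_e\mathbf X|\le s_1\quad\Longrightarrow\quad\mathsf W(\mathbf X)\in\mathcal C^*.\tag{4.7}$$
The next lemma, proved in Appendix A, shows that all weights in $\mathcal C^*$ smooth the data in the supremum norm.

**Lemma 4.3.** *Let $W\in\mathcal C^*$, and let $g$ be a row of $\mathbf G_W$.*

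*(a) If the grid is partitioned into rectangles $B$ with sides between $b$ and $2b$ pixels, then for every $\mathbf X$,*
$$|g^T\mathbf X|\le\max_B\Big|\frac1{|B|}\sum_{i\in B}X_i\Big|+Cb\sqrt{\frac{\log m}\omega}\,\|\mathbf X\|_\infty .$$

*(b) If $\mathcal I$ consists of one pixel from each of several disjoint $b\times b$ squares, then $\sum_{i\in\mathcal I}g_i\le2/b^2+C\log^2m/\omega$.*

**Step 1: Two images and a good event.** Put $\sigma=n^{-1/2}$, and let $p$ be the uniform vector in $\Delta_d$. The first image is $F^{(0)}\equiv p$.

For the second, let $k=\lfloor(M\sqrt m/D)^{1/2}\rfloor$. Take $k^2$ disjoint squares of side $\lfloor N/k\rfloor\asymp m^{1/4}$, and let $\mathcal I$ contain one central pixel from each. The image $F^{(1)}$ equals the basis vector $\mathbf e_1$ on $\mathcal I$ and equals $p$ elsewhere. Both images lie in $\mathcal P$, and $|\mathcal I|\asymp\sqrt m$.

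Fix a partition as in Lemma 4.3(a) with $b=\lceil\ell^2\rceil$. Let $\Omega$ be the event on which:

1. $n/2\le R_i\le2n$ for all $i$;
2. $\|\mathbf V\|_\infty\le6\sigma\sqrt\ell$, and the average of $\mathbf V$ over each rectangle has norm at most $6\sigma\sqrt\ell/b$;
3. if the image is $F^{(0)}$, then $|V_i|\ge\sigma/2$ for all $i$ and $|\nabla_e\mathbf Y|\ge\sigma/2$ for all $e$.

We claim that $\mathbb P(\Omega^c)\le CR^{-3}$. Items 1 and 2 follow from Chernoff's bound and Lemma 4.1. Given item 1, under $F^{(0)}$ we have $|V_i|^2=|Y_i|^2-1/d\ge1/R_i-1/(8n)\ge\sigma^2/4$.

For an edge $\{i,i'\}$, condition also on the reads at $i'$. Each read at $i$ shows a gene unseen at $i'$ with probability at least $1-2n/d\ge3/4$. By Hoeffding's inequality, at least half of them do so, except with probability $\mathrm e^{-n/16}$. In that case $|Y_i-Y_{i'}|^2\ge1/(2R_i)\ge\sigma^2/4$. This proves the claim.

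We now work on $\Omega$, and put $\ell'=\log\max\{R,\omega\}$.

**Step 2: The case $s_1\le\sigma/\ell'$.** Take $F^\star=F^{(0)}$. If $\|\mathbf X-\mathbf Y\|_\infty\le\sigma/8$, then $|\nabla_e\mathbf X|\ge\sigma/4$ on every edge. So $W=\mathsf W(\mathbf X)$ has $w_e\le\exp(-\ell'^2/16)$, and
$$\|\mathbf S_W\mathbf Y-\mathbf Y\|_F\le\big(R^{-1}+2D\omega\exp(-\ell'^2/16)\big)\sqrt m\le2\sqrt m/R\le\sigma/8 .$$
By Brouwer's theorem, the map $\mathbf X\mapsto\mathbf S_{\mathsf W(\mathbf X)}\mathbf Y$ has a fixed point in this ball. It gives a stationary point with squared $L^2_m$ error at least $(3\sigma/8)^2$, which suffices.

**Step 3: The case $\omega\le\ell^9$.** Take $F^\star=F^{(0)}$, so that $\mathbf G_W\mathbf Y-\mathbf F^\star=\mathbf G_W\mathbf V$. For every $W$ we have $\|\mathbf G_W\mathbf V\|_F\ge\|\mathbf V\|_F/(1+2D\omega)$. By (2.2), every stationary point has squared error at least $c/(n\ell^{18})$. This exceeds $n^{-3/2}$ for large $R$, because $n\ge m^\varepsilon$.

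From now on, $s_1>\sigma/\ell'$ and $\omega>\ell^9$. For either image, Lemma 4.3(a) gives
$$\sup_{W\in\mathcal C^*}\|\mathbf G_W\mathbf V\|_\infty\le C\sigma\ell^{-3/2}.\tag{4.8}$$

**Step 4: The case $\ell^9<\omega\le\ell^4\sqrt n$.** Take $F^\star=F^{(0)}$, and note that $\omega\le m$ and $\ell'=\ell$. By (4.8) and (2.2), $\max_e|\nabla_e(\mathbf S_W\mathbf Y)|^2\le Cs_1^2/\ell$ for all $W\in\mathcal C^*$. By (4.7) and Brouwer's theorem, the map $W\mapsto\mathsf W(\mathbf S_W\mathbf Y)$ has a fixed point $\bar W\in\mathcal C^*$. Its entries are within a factor $1\pm\eta$ of those of $W^{\rm sp}$, where $\eta=C/\ell$.

Write $\mathbf G=\mathbf G_{W^{\rm sp}}$. Then $(1-\eta)\mathbf G^{-1}\preceq\mathbf G_{\bar W}^{-1}\preceq(1+\eta)\mathbf G^{-1}$. Hence $\mathbf G_{\bar W}-\mathbf G=\mathbf G^{1/2}\mathbf T\mathbf G^{1/2}$ with $\|\mathbf T\|_{\rm op}\le2\eta$, and
$$\|\mathbf G\mathbf V\|_F\le\|\bar{\mathbf F}-\mathbf F^\star\|_F+2\eta\|\mathbf G^{1/2}\mathbf V\|_F+\sqrt m/R .$$

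Square this inequality and integrate over $\Omega$. Given counts that satisfy item 1, the $V_i$ are independent and centred, with second moments in $[1/(4n),2/n]$. Restricting further to $\Omega$ lowers the expectation of $\|\mathbf G\mathbf V\|_F^2$ by at most $2m\mathbb P(\Omega^c)$. Lemma 4.2 therefore gives
$$3m\,\mathrm{Err}(F^{(0)})\ge\frac{\operatorname{tr}\mathbf G^2}{8n}-\frac{24\eta^2\operatorname{tr}\mathbf G}n-\frac{Cm}{R^2}\ge\frac m{n\omega}\Big(c-\frac C\ell\Big).$$
Thus $\mathrm{Err}(F^{(0)})\ge cn^{-3/2}\ell^{-4}$.

**Step 5: The case $\omega>\ell^4\sqrt n$.** Take $F^\star=F^{(1)}$. We claim that
$$\max_e|\nabla_e(\mathbf S_W\mathbf Y)|\le\min\{s_1,1/4\}\qquad\text{for all }W\in\mathcal C^*.\tag{4.9}$$

Suppose first that $\omega\le R^3$, so that $s_1>\sigma/(3\ell)$. By (4.8), (2.2) and Lemma 4.3(b), the distance from any row of $\mathbf S_W\mathbf Y$ to $p$ is at most
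$$C(\sigma\ell^{-3/2}+m^{-1/2}+\ell^2/\omega)\le C\sigma\ell^{-3/2}.$$
This proves (4.9) in that range.

Suppose next that $\omega>R^3$. The inequality $J(F_W,W)\le J(0,W)$ gives $\omega c_*|\nabla_e\mathbf F_W|^2\le m$, so $|\nabla_e\mathbf F_W|^2\le C\omega^{-2/3}$. Since $s_1^2>\omega^{-1/3}/\log^2\omega$, (4.9) follows again.

By (4.7) and Brouwer's theorem, there is a stationary point with $|\nabla_e\bar{\mathbf F}|\le1/4$ on every edge. But $|\nabla_e\mathbf F^\star|\ge1/2$ on at least $|\mathcal I|$ edges. By (1.1), $\|\bar{\mathbf F}-\mathbf F^\star\|_F^2\ge|\mathcal I|/(32D)$. Hence $\mathrm{Err}(F^{(1)})\ge c/\sqrt m$.

Steps 2–5 cover all values of $\omega$ and $s_1$. ∎

## 5. Discussion

The bounds separate the roles of genes, pixels and reads. The number of genes does not enter the upper bounds on the squared error. The total number of reads sets the minimax rate. On images with boundaries, the depth decides whether the choice of stationary point matters. Above roughly $\sqrt m$ reads per pixel, all stationary points are optimal. Below it, optimality can be secured by initializing the graph from the data.

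Theorems 3.1 and 3.3 allow arbitrary pixels and kernels, but the sharp threshold is proved only in the grid setting. Neighbourhoods that grow with $m$, or a stronger ridge penalty, might lower it. Theorem 3.6 also does not say which stationary point the initialization $W^{\rm sp}$ reaches below the threshold. Finally, the constants have not been optimized, so the prescribed hyperparameters should be read as scalings.

## Appendix A. Deferred proofs

**Proof of Lemma 2.1.** Before normalization each loop has weight $1$, so every row sum is at least $1$. This gives the bound on $w_e$.

The function $y\mapsto\exp(-y^2/s_1^2)$ takes values in $[0,1]$ and is $1/s_1$-Lipschitz. Normalization is $2$-Lipschitz for the $1$-norm on nonnegative vectors with sum at least $1$. So the $i$-th rows of $\mathsf W(\mathbf X)$ and $\mathsf W(\mathbf X')$ differ in Euclidean norm by at most
$$2\sum_{e\ni i}\min\{1,|\nabla_e(\mathbf X-\mathbf X')|/s_1\}.$$
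Square, apply the Cauchy–Schwarz inequality and sum over $i$. The last inequality of the lemma follows from (1.1). ∎

**Proof of Corollary 3.2.** Part (a) follows from Theorem 3.1, using $\mathcal N(\lambda)\le m$ and the second entry of the minimum.

For (b), we use the theorem of Birman and Solomyak [4]: for $s>1$, the unit ball of $H^s([0,1]^2)$ can be covered by $\exp(C\epsilon^{-2/s})$ balls of radius $\epsilon$ in the supremum norm.

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the positive eigenvalues of $\mathbf K$. The image of the unit ball of $\mathcal H$ in $L^2_m$ is an ellipsoid with semi-axes $\sqrt{\kappa_j}$. It contains a $j$-dimensional ball of radius $\sqrt{\kappa_j}$, so covering it at radius $\sqrt{\kappa_j}/2$ takes at least $2^j$ balls. Hence $\kappa_j\le Cj^{-s}$ for every pixel set, and
$$\mathcal N(\lambda)\le\sum_j\min\{1,Cj^{-s}/\lambda\}\le C\lambda^{-1/s}.$$
Theorem 3.1 now gives $\mathrm{Err}(F^\star)\le C(\lambda^{-1/s}/R+1/R+\lambda)$. ∎

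**Proof of Lemma 4.1.** The first claim follows from Chernoff's bound and a union bound. Given the counts, $\mathbb E|a^T\mathbf V|^2\le\sum_ia_i^2/R_i\le2|a|^2/n$.

Changing one read at pixel $i$ changes $|a^T\mathbf V|$ by at most $\sqrt2|a_i|/R_i$. The squares of these bounds, summed over all reads, total at most $4|a|^2/n$. The bounded differences inequality [5, Theorem 6.2] gives $|a^T\mathbf V|\le|a|\sqrt{2/n}\,(1+\sqrt x)$ with probability at least $1-\mathrm e^{-x}$. For $x\ge1$ this is at most $3|a|\sqrt{x/n}$. ∎

**Proof of Lemma 4.2.** Index the pixels by $z\in\{1,\dots,N\}^2$. Let $\alpha$ be the probability distribution on $\{v\in\mathbb Z^2:|v|\le\tau_0\}$ proportional to $\exp(-|v|^2/\tau_1^2)$. Let $W^\circ$ be the transition matrix of the walk that takes a step from $\alpha$ and then reflects each coordinate at $1/2$ and $N+1/2$ to return to the grid.

Reflection does not lengthen a step, so $W^\circ\in\mathcal C_\tau$. Only the $\mathcal O(N)$ rows near the sides of the square differ from those of $W^{\rm sp}$. This proves the first bound.

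For $j\in\{0,\dots,N-1\}^2$, let $\varphi_j$ be the unit vector proportional to $\prod_{a=1}^2\cos(\pi j_a(z_a-\frac12)/N)$. These vectors form an orthonormal basis, with $|\varphi_j(z)|\le2/N$ and $|\nabla_e\varphi_j|\le C|j|/m$. They are invariant under the reflections, and $\alpha$ is even in each coordinate. So they are eigenvectors of $W^\circ$, which is therefore symmetric. The eigenvalues of $\mathbf L_{W^\circ}=I-W^\circ$ are
$$\nu_j=\sum_v\alpha(v)\Big(1-\cos\frac{\pi j_1v_1}N\cos\frac{\pi j_2v_2}N\Big)\asymp\frac{|j|^2}m .$$
The upper estimate uses $1-\cos y\cos y'\le(y^2+y'^2)/2$. The lower one keeps the four unit steps and uses $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$.

For $1\le\omega\le m$, it follows that
$$\sum_j(1+\omega\nu_j)^{-2}\asymp\frac m\omega,\qquad\sum_j(1+\omega\nu_j)^{-1}\le\frac{Cm\log m}\omega,$$
and
$$\omega^2|\nabla_e\mathbf G_{W^\circ}|^2=\sum_j\frac{\omega^2|\nabla_e\varphi_j|^2}{(1+\omega\nu_j)^2}\le C\sum_{j\ne0}|j|^{-2}\le C\log m .$$
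By (2.2), $|\mathbf S_{W^\circ}a|\le2|\mathbf G_{W^\circ}a|$ for every vector $a$. Both matrices are symmetric, so the bounds on $\|\mathbf S_{W^\circ}\|_F$ and $\rho$ follow.

Finally, the edge weights of both $W^\circ$ and $W^{\rm sp}$ lie in $[c,1]$. Their Laplacians are therefore comparable as quadratic forms. By the min-max principle their ordered eigenvalues are comparable, which gives the trace bounds. ∎

**Proof of Lemma 4.3.** The graph is connected, so the $i$-th row $g$ is a strictly positive probability vector. It solves $g+\omega\mathbf L_Wg=\mathbf e_i$. Following a classical device from elliptic regularity [13], pair this equation with $\log g$:
$$\omega\sum_ew_e\,\nabla_eg\,\nabla_e\log g=\log g_i-\sum_kg_k\log g_k\le\log m .$$
Since $(y-y')(\log y-\log y')\ge4(\sqrt y-\sqrt{y'})^2$ and $w_e\ge c_*$, the vector $f=\sqrt g$ satisfies
$$\sum_e|\nabla_ef|^2\le C\log m/\omega.\tag{A.1}$$

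(a) By (A.1) and the Cauchy–Schwarz inequality, $\sum_e|\nabla_eg|\le C\sqrt{\log m/\omega}$. Let $\tilde g$ be obtained by averaging $g$ over each rectangle. Averaging first along rows and then along columns shows that $\sum_k|g_k-\tilde g_k|\le Cb\sum_e|\nabla_eg|$. The vector $\tilde g^T\mathbf X$ is a convex combination of the rectangle averages of $\mathbf X$. The claim follows.

(b) On a $b\times b$ square $B$, the nearest-neighbour Laplacian has the cosine eigenbasis above, with $b$ in place of $N$. Its eigenvalues are at least $4|j|^2/b^2$, and its eigenvectors have entries bounded by $2/b$. Let $\bar f_B$ be the mean of $f$ on $B$. Expanding in this basis and applying the Cauchy–Schwarz inequality gives, for $z\in B$,
$$|f_z-\bar f_B|^2\le\Big(\sum_{j\ne0}|j|^{-2}\Big)\sum_{e\subseteq B}|\nabla_ef|^2\le C\log m\sum_{e\subseteq B}|\nabla_ef|^2 .$$
Thus $g_z\le2b^{-2}\sum_{k\in B}g_k+C\log m\sum_{e\subseteq B}|\nabla_ef|^2$. Sum over the squares and use (A.1). ∎

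**Proof of Proposition 3.5.** Put $p=(\mathbf e_1+\mathbf e_2)/2$ and $v=(\mathbf e_1-\mathbf e_2)/2$. For an integer $b\le N$, fix $k=\lfloor N/b\rfloor^2\asymp m/b^2$ disjoint squares $B$ of $b\times b$ pixels, with centres $q_B$.

*Parts (a) and (b).* In part (a), take $s=1$. Let $b=\lceil NR^{-1/(2s+2)}\rceil$ and $h=b/N$. The hypotheses give $h\asymp R^{-1/(2s+2)}$. Let $\psi$ be a smooth $[0,1]$-valued function supported in $(-\frac12,\frac12)^2$ and equal to $1$ on $[-\frac14,\frac14]^2$. For $\theta\in\{\pm1\}^k$, set
$$F_\theta(q)=p+c_2h^s\sum_B\theta_B\,\psi\Big(\frac{q-q_B}h\Big)v .$$
For each integer $j\ge0$, the derivatives of $F_\theta-p$ up to order $j$ are bounded by $C_jc_2h^{s-j}$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives $\|F_\theta-p\|_{H^s}\le Cc_2$. In part (b) we also have $\|p\|_{\mathcal H^d}\le M/\sqrt2$. For small $c_2\le1/2$, all the $F_\theta$ therefore lie in the required class.

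The data are a function of $R$ independent (pixel, gene) pairs. If $\theta$ and $\theta'$ differ in one sign, the Kullback–Leibler divergence between their laws is at most $CRh^2c_2^2h^{2s}$, which is below $1/2$ for small $c_2$. Also $\|F_\theta-F_{\theta'}\|_{L^2_m}^2\ge ch^{2s+2}$. Since the squares are disjoint, Assouad's lemma [17, Theorem 2.12] gives the lower bound $ckh^{2s+2}\asymp R^{-s/(s+1)}$.

*Part (c).* Let $b=\lceil(\sqrt m/n)^{1/3}\rceil\le2m^{1/6}$. At most $C_2b$ edges leave each square. Choose $k'=\lfloor M\sqrt m/(C_2b)\rfloor$ squares uniformly at random. Set $F^\star=p\pm v$ on the chosen squares, with independent fair signs, and $F^\star=p$ elsewhere. Every such image is in $\mathcal P$. Each square is chosen with probability $\beta=k'/k\asymp b/\sqrt m$, and $\beta\le1/2$ for large $R$.

Condition on counts with $1\le R_i\le2n$ for all $i$, an event of probability at least $1/2$. Averaged over the random image, $\mathbb E|V_i|^2\ge1/(8n)$. The vectors $f_B=\mathbf 1_B/b$ are orthonormal, so the bias-variance decomposition gives
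$$\mathbb E\|\mathbf A\mathbf Y-\mathbf F^\star\|_F^2\ge\sum_B\Big(\frac{\beta b^2}2|(\mathbf A-I)f_B|^2+\frac1{8n}|\mathbf Af_B|^2\Big)\ge\frac k2\min\Big\{\frac{\beta b^2}2,\frac1{8n}\Big\}.$$
The choice of $b$ ensures $\beta b^2\ge c/n$. Dividing by $m$ gives the lower bound $c/(nb^2)\ge c'\min\{n^{-1},R^{-1/3}\}$. ∎
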